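# Least Squares Quantization by Rounding Up and Rounding Down

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lloyd showed that in a quantization scheme of least mean square error the quanta are the centers of mass of their sets, and the sets are intervals divided midway between the quanta. We give a short proof for any distribution with finite second moment and at least as many points of increase as there are quanta. An optimum scheme preserves the mean of the signal. It also lies between two other optimum schemes, one rounding up and one rounding down, and since these have equal means they coincide. This one comparison gives the intervals, the absence of mass at their endpoints, and the absence of repeated or idle quanta. We also give a direct proof of the passage to the Panter–Dite one-third power law, for densities of finite power with integrable cube root. There we assume either a finite moment of order greater than two or, as Lloyd did, the existence of a normalized limiting density of quanta.

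## I. INTRODUCTION

In pulse-code modulation each sample of a signal is replaced by one of $\nu$ fixed voltages, the quanta. Lloyd [1] asked how the quanta, and the rule for choosing among them, should be selected to make the noise power least. His main theorem is a set of necessary conditions for a finite optimum scheme. He then argued formally that for large $\nu$ these lead to the law of Panter and Dite [2].

Lloyd's theorem rests on four separate arguments:

1. A moment of inertia is minimized to find the quanta.
2. The error is minimized pointwise to find the sets.
3. Sets are merged and split to exclude idle or repeated quanta (he omits the details).
4. An atom is carried across an endpoint, and the centers of mass are recomputed, to show that endpoints bear no mass.

The later treatments [3], [4, Theorems 4.1 and 4.2], [5], which cover more general spaces, keep essentially this division. The first two arguments were always short. The saving here is that the last three become one. We expand a single square (Section IV) and compare two means (Section V), and those two sections are the whole proof. Section VI adds an example and a local version, and Section VII treats large $\nu$.

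## II. QUANTIZATION SCHEMES

A scheme is a partition of the real line into measurable sets $Q_1,\dots,Q_\nu$, together with real numbers $q_1,\dots,q_\nu$. The sets need not be intervals and may be empty, and the quanta need not be distinct. We describe the scheme by the function

$$y(x)=q_\alpha,\qquad x\in Q_\alpha .$$

Every measurable function with at most $\nu$ values arises in this way.

## III. THE NOISE

Let $F$ be the distribution of a sample. Through Section VI, "mass" and "almost every" refer to $F$. We assume only that $\int x^2\,dF<\infty$ and that $F$ has at least $\nu$ points of increase, that is, points all of whose neighborhoods have positive mass. (Lloyd assumes $\nu+1$.) The noise of a scheme is

$$N(y)=\int (x-y(x))^2\,dF(x), \tag{1}$$

and a scheme is *optimum* if no scheme with $\nu$ quanta has less noise. Appendix A recalls why (1) is also the noise power of the reconstructed signal.

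## IV. THE QUANTA

Let $B$ be one of the sets $Q_\alpha$, or the whole line. Adding a constant $t$ to $y$ on $B$ gives another scheme, with noise

$$N(y)-2t\int_B (x-y)\,dF+t^2\int_B dF. \tag{2}$$

If $y$ is optimum this is least at $t=0$, so the coefficient of $t$ vanishes. Hence every optimum scheme satisfies

$$\int_{Q_\alpha}(x-q_\alpha)\,dF=0,\qquad \alpha=1,\dots,\nu, \tag{3}$$

and

$$\int y\,dF=\int x\,dF. \tag{4}$$

Thus *all optimum schemes have the same mean*.

## V. THE PARTITION

Let $y$ be optimum, and let $V_0$ be the set of values it takes with positive mass. After a change on a set of mass zero, $y$ takes no other values. If $V_0$ has fewer than $\nu$ members, adjoin points of increase of $F$ until there are exactly $\nu$. Call the resulting set $V$.

For each $x$, consider the members of $V$ that serve $x$ at least as well as $y(x)$ does:

$$\{q\in V:\ |x-q|\le |x-y(x)|\}. \tag{5}$$

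Let $y^-(x)$ be the least of these and $y^+(x)$ the greatest. Then $y^-\le y\le y^+$. Both $y^-$ and $y^+$ are schemes with no more noise than $y$, so both are optimum. By (4),

$$\int (y^+-y^-)\,dF=0. \tag{6}$$

The integrand is nonnegative, so the set (5) almost always has just one member. That is,

$$\text{for almost every }x,\ \ y(x)\text{ is strictly nearer to }x\text{ than any other member of }V. \tag{7}$$

By (7), an adjoined point would be the value of $y$ almost everywhere in a neighborhood of itself. Such a neighborhood has positive mass, so the point would already belong to $V_0$. Hence nothing was adjoined, and $y$ takes $\nu$ distinct values, each with positive mass.

The points strictly nearest to a given quantum form the open interval bounded by the adjacent midpoints, and a midpoint has no strictly nearest quantum. So (7) and (3) are Lloyd's theorem:

> **Theorem.** *Let $F$ have finite second moment and at least $\nu$ points of increase. In every optimum scheme the quanta are distinct and each $Q_\alpha$ has positive mass. Number the quanta so that $q_1<\dots<q_\nu$, and put $x_0=-\infty$, $x_\nu=\infty$, and*
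> $$x_\alpha=\tfrac12(q_\alpha+q_{\alpha+1}),\qquad \alpha=1,\dots,\nu-1. \tag{8}$$
> *Then $Q_\alpha$ differs from $(x_{\alpha-1},x_\alpha)$ by a set of mass zero, the points (8) are continuity points of $F$, and*
> $$q_\alpha=\int_{Q_\alpha}x\,dF\Big/\int_{Q_\alpha}dF,\qquad \alpha=1,\dots,\nu. \tag{9}$$

## VI. AN EXAMPLE, AND LOCAL MINIMA

Place mass $1/3$ at each of $-2,0,1$, and take $q_1=-1$, $q_2=1$, $Q_1=(-\infty,0]$. Both (8) and (9) hold, and the noise is $2/3$. Here $y^+$ sends the atom at $0$ upward. It has the same noise, but its mean is too large by $2/3$. Subtracting this amount from $y^+$ lowers the noise to $2/9$.

Lloyd observed that atoms at the midpoints are excluded even at a local minimum, and the same comparison shows this. Suppose that $q_1<\dots<q_\nu$, that $Q_\alpha=(x_{\alpha-1},x_\alpha]$ with endpoints (8), and that no small change of endpoints and quanta lowers the noise. Take $V=\{q_1,\dots,q_\nu\}$. Then $y^-=y$, while $y^+$ is the bounded pointwise limit of the schemes obtained by moving all endpoints slightly to the left. Hence

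$$N(y^\pm+t)\ge N(y)=N(y^\pm)$$

for all small $|t|$. By (2), both $y^+$ and $y^-$ satisfy (4). Thus (6) holds, and the endpoints have no mass.

## VII. MANY QUANTA

Now let $F$ have a density $f$, with finite second moment, and suppose that

$$c=\int f^{1/3}\,dx<\infty .$$

Put $p=f^{1/3}/c$. No smoothness is assumed. In this section and Appendix B, integrals and "almost everywhere" refer to Lebesgue measure.

Let an optimum scheme be given for each $\nu$. Its noise is $N_\nu=\int d_\nu^2f$, where $d_\nu(x)$ is the distance from $x$ to the nearest quantum. We call the intervals $(q_\alpha,q_{\alpha+1}]$ *gaps*. Lloyd's fractional density of quanta $g_\nu$ equals $1/(\nu\ell)$ on a gap of length $\ell$ and vanishes off the gaps, so that $\int g_\nu<1$. We assume one of the following:

- **(A)** $\int |x|^{2+2\delta}f<\infty$ for some $\delta>0$.
- **(B)** $g_\nu$ converges almost everywhere to a function whose integral is $1$.

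Condition (A) is the usual one today, and (B) is Lloyd's. *Under either condition,*

$$\nu^2N_\nu\to \frac{c^3}{12}\qquad\text{and}\qquad\int|g_\nu-p|\to0. \tag{10}$$

The proof consists of a lower and an upper bound on the noise.

**The lower bound.** First, $N_\nu\to0$. To see this, use as quanta the first $\nu$ terms of a dense sequence beginning with $0$, and apply dominated convergence.

On a gap $J$ of length $\ell$, let $f_\nu$ have the constant value $12\ell^{-3}\int_J d_\nu^2f$, and let $f_\nu=0$ off the gaps. Since $\int_Jd_\nu^2=\ell^3/12$ and $d_\nu\le \ell/2$ on $J$,

$$|f_\nu(x)-f(x)|\le\frac3\ell\int_J|f(x')-f(x)|\,dx',\qquad x\in J. \tag{11}$$

By Lebesgue's differentiation theorem, for almost every $x$ the right side tends to zero whenever $J$ shrinks to $x$. Take such an $x$ with $f(x)>0$. For each $\eta>0$, the intervals $(x-\eta,x)$ and $(x,x+\eta)$ have positive mass. Each must contain a quantum for all large $\nu$, since otherwise $N_\nu$ would not tend to zero. So the gap containing $x$ does shrink to $x$, and $f_\nu(x)\to f(x)$. By dominated convergence, the functions

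$$u_\nu=\min(f_\nu,f)^{1/3}/c$$

satisfy $\int|u_\nu-p|\to0$.

For $u\ge0$ and $g>0$ we have

$$\frac{u^3}{g^2}=3u-2g+\frac{(u-g)^2(u+2g)}{g^2}\ \ge\ 3u-2g+\frac{2(u-g)^2}{g}.$$

Hence, if $D$ is any union of gaps,

$$12\nu^2\int_D d_\nu^2f=\int_D\frac{f_\nu}{g_\nu^2}\ \ge\ c^3\left[3\int_Du_\nu-2+2\int_D\frac{(u_\nu-g_\nu)^2}{g_\nu}\right]. \tag{12}$$

Let $D$ be the union of all the gaps, off which $u_\nu$ and $g_\nu$ vanish. By the Schwarz inequality the last integral is at least $(\int|u_\nu-g_\nu|)^2$. Therefore

$$\frac{12\nu^2N_\nu}{c^3}\ \ge\ 1+2\Big(\int|g_\nu-p|\Big)^2-o(1). \tag{13}$$

Both parts of (10) will follow from (13) once we show that

$$\limsup_{\nu\to\infty}\,12\nu^2N_\nu\le c^3. \tag{14}$$

**The upper bound.** Assume (A); case (B) is reduced to this one in Appendix B. Fix $0<\epsilon<1$ and define the probability densities

$$w(x)=\tfrac{\delta}{2}(1+|x|)^{-1-\delta},\qquad h=(1-\epsilon)p+\epsilon w .$$

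Let $H$ be the distribution function of $h$, and let $U$ be uniform on $(0,1)$. With $n=\nu-1$, take as quanta the origin and the points

$$H^{-1}\big((k+U)/n\big),\qquad k=0,\dots,n-1 .$$

Let $d(x)$ be the distance from $x$ to the nearest of these $\nu$ quanta. An interval $J$ misses the $n$ random points with probability $(1-n\int_Jh)_+$. So for almost every $x$ and every $r>0$,

$$P\{n\,d(x)>r\}\le\Big(1-n\int_{x-r/n}^{x+r/n}h\Big)_+\longrightarrow\big(1-2rh(x)\big)_+ .$$

Since the origin is a quantum, $d(x)\le|x|$. The open interval of length $d(x)$ running from $x$ toward the origin contains no quantum, so the integral of $h$ over it is at most $1/n$. On that interval $h\ge\epsilon w(x)$. Thus

$$n\,d(x)\le M(x):=\frac1{\epsilon w(x)},$$

and $\int M^2f<\infty$ by (A). Averaging over $U$ gives

$$n^2\,E\!\int d^2f=\int f(x)\int_0^{M(x)}2r\,P\{n\,d(x)>r\}\,dr\,dx .$$

The least noise is no greater than the average noise, so dominated convergence yields

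$$\limsup\,\nu^2N_\nu\le\int f(x)\int_0^\infty 2r\big(1-2rh(x)\big)_+dr\,dx=\int\frac{f}{12h^2}\le\frac{c^3}{12(1-\epsilon)^2}.$$

Letting $\epsilon\to0$ proves (14). This argument does not use the normalization $\int f=1$.

## ACKNOWLEDGMENT

Conditions (8) and (9) were also found by Steinhaus [6] and Max [7]. The calculation in Section IV and its consequence (4) are standard [3]. The idea that reassigning a tie gives another optimum is in [1, Section VI]. It is developed in [4] and [5], where a quantum is shown to be a center of every set lying between its open and closed nearest-neighbor regions. These are the closest arguments we know, and the use of a point of increase as a spare quantum comes from them. Our contribution is the comparison (5)–(6), which we have not seen elsewhere.

Under (A), the limit of $\nu^2N_\nu$ is the scalar case of the theorem of Zador [8], Bucklew and Wise [9], and Graf and Luschgy [4, Theorem 6.2]. Weak convergence of the distribution of the quanta is [4, Theorem 7.5]. The standard proof, valid in all dimensions, passes through uniform, piecewise uniform and compactly supported distributions, and then controls the tails by a lemma going back to Pierce [10]. Section VII avoids these stages on the line.

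Its ingredients have earlier sources. Spacing quanta by $H^{-1}$, and the integral $\int f/(12h^2)$, are due to Bennett [11], with rigorous treatments in [12] and [13]. The shift $U$ is dither, which is combined with companding in [14]. Random quanta with a heavy-tailed density occur in the proof of Pierce's lemma in [4]. The inequality before (12) is a pointwise form of the customary use of Hölder's inequality.

## APPENDIX A

We repeat Lloyd's reduction to (1) for completeness. Let $s$ be a stationary signal of finite power, band-limited to $[-W,W]$ and represented by its sampling series. With $t_j=j/(2W)$ and $K(t)=\sin(2\pi Wt)/(2\pi Wt)$, the noise signal is

$$\sum_jz_jK(t-t_j),\qquad z_j=y(s(t_j))-s(t_j).$$

The stationary sequence $z_j$ has a spectral measure $\mu$ on $[-W,W]$, of total mass $Ez_0^2=N(y)$, such that

$$E\Big|\sum a_jz_j\Big|^2=\int\Big|\sum a_je^{2\pi i\lambda t_j}\Big|^2d\mu(\lambda)$$

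for all finite sums. As in [1], we assume that $\mu$ has no mass at $\pm W$.

The numbers $K(t-t_j)$ are the Fourier coefficients of $\lambda\mapsto e^{2\pi i\lambda t}$ on $[-W,W]$. This function is continuous and of bounded variation, so by the Dirichlet–Jordan theorem its symmetric partial sums converge to it boundedly on $(-W,W)$. The noise series therefore converges in mean square, and its power is $\int|e^{2\pi i\lambda t}|^2d\mu=N(y)$ for every $t$.

## APPENDIX B

We prove (14) under (B). Fix $0<\epsilon<1/2$. Choose a compact interval $I$ on which both $p$ and $\lim g_\nu$ have integral greater than $1-\epsilon$. By Fatou's lemma, $\int_Ig_\nu>1-\epsilon$ for large $\nu$. More than $(1-\epsilon)\nu$ gaps then meet $I$, so fewer than $\epsilon\nu+1$ quanta lie outside $I$.

Apply (12) with $D$ the union of the gaps contained in $I$. Almost every point of $I$ where $f>0$ eventually lies in $D$, so $\int_Du_\nu\to\int_Ip$. Hence

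$$12\nu^2\int_Id_\nu^2f\ge(1-3\epsilon)c^3-o(1). \tag{15}$$

We now build a scheme with $\nu$ quanta from the optimum scheme with $2\nu$. Keep the quanta outside $I$ and add the two endpoints of $I$. No point outside $I$ is then farther from a quantum than before. At least $(1-2\epsilon)\nu-3$ quanta remain to be placed. The restriction of $f$ to $I$ satisfies (A), so by the upper bound already proved they can be placed to make the noise on $I$ at most

$$\frac{c^3+o(1)}{12(1-2\epsilon)^2\nu^2}.$$

Comparing this with (15) for $2\nu$ quanta, we obtain

$$\limsup\,12\nu^2(N_\nu-N_{2\nu})\le c^3\left[\frac1{(1-2\epsilon)^2}-\frac{1-3\epsilon}4\right].$$

As $\epsilon\to0$ the right side tends to $\tfrac34c^3$. Since $N_\nu\to0$, we may sum over successive doublings:

$$12\nu^2N_\nu=12\nu^2\sum_{k\ge0}\big(N_{2^k\nu}-N_{2^{k+1}\nu}\big)\le\big(\tfrac34c^3+o(1)\big)\sum_{k\ge0}4^{-k}=c^3+o(1).$$

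This is (14). In particular, under Lloyd's own hypothesis, the noise formula holds with the contributions of the end quanta included.
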